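# Envelope Entropy and Minimax Rates for Multicategory ψ-Learning

Claude

*Autonomous unpublished manuscript*

Liu and Shen (2006) bounded the regret of multicategory ψ-learning by the bracketing entropy of either the candidate partitions or the loss functions. We prove a bound that depends only on the entropy of suitable upper envelopes. It contains both of their theorems and has two consequences. First, when the function entropy is of order $u^{-p}$ with $p>2$, their rate $n^{-1/p}$ improves by a power of $n$. The new rate is sharp in the sample size and the number of classes, up to a logarithm. Second, ψ-learning with a fixed Sobolev kernel of sufficiently high order $s$ attains the minimax rate for smooth decision boundaries in dimension $d\ge2$, with no logarithmic loss. Under bounded noise this rate is $n^{-(2s-1)/(2s+2d-3)}$, whereas the earlier calculation gives $n^{-2s/(2s+3d)}$.

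KEY WORDS: Bracketing entropy; Decision boundary; Minimax rate; Nonconvex loss; Sobolev kernel.

## 1. INTRODUCTION

The ψ-learning of Shen, Tseng, Zhang, and Wong (2003) is a large-margin method whose loss is bounded and nonconvex. Liu and Shen (2006) extended it to $k$ classes. Their Theorems 3 and 4 bound its regret by an entropy integral, computed for partitions in the first case and for loss functions in the second.

Each version has a weakness. The partitions generated by a ball of a rich kernel space typically have infinite entropy, because rescaling a function does not change its partition. The function entropy is finite, but it charges for accurate values of the decision functions over the whole input space. Most of those values have no bearing on classification.

This article replaces both quantities by the entropy of an envelope system, which may ignore such values. Under the entropy hypotheses of Liu and Shen, this shortens the range of the entropy integral. For Sobolev kernels, it reduces the complexity from that of a function of $d$ variables to that of a $(d-1)$-dimensional surface. The main work lies in the second claim. A fitted function could capture mislabeled observations in many tiny regions far from the true boundary, and we need a geometric inequality to limit their number.

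Section 2 introduces envelopes. Section 3 states the theory and applies it to two examples, and Section 4 discusses its limitations. Proofs and lemmas are collected in the Appendix.

## 2. METHODOLOGY

Let $(X,Y)\in S\times\{1,\dots,k\}$ have law $P$, and let $P_n$ be the empirical measure of $n$ independent copies. We also write $P$ and $P_n$ for the corresponding expectations. Let $P_{(1)}(x)\ge P_{(2)}(x)$ be the two largest of the probabilities $P_j(x)=P(Y=j\mid X=x)$. Put $\Delta=P_{(1)}-P_{(2)}$, and let $\bar y$ be a Bayes classifier.

For $f=(f_1,\dots,f_k)$, define the margins
$$m_f(x,y)=f_y(x)-\max_{j\ne y}f_j(x),\qquad m_f(x)=\max_y m_f(x,y).$$
A ψ-function is nonincreasing, equal to 2 on $(-\infty,0]$, and equal to 0 on $[1,\infty)$. The *ramp*, which Liu and Shen use in computation, equals $2(1-t)$ on $(0,1)$. Define three functions of $(x,y)$:
$$\bar\chi=I(y=\bar y(x)),\qquad \chi_f=I(m_f(x,y)>0),\qquad a_f=1-\tfrac12\psi(m_f(x,y)).$$
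Then $0\le a_f\le\chi_f$, which is all that Theorems 1 and 2 use about ψ. The regret, with ties counted as errors, is $e(f)=P(\bar\chi-\chi_f)$. The ψ-regret is $e_\psi(f)=P(\bar\chi-a_f)$.

Given a class $\mathcal F$ and a penalty $J\ge0$, the ψ-learning estimator $\hat f$ minimizes $(2n)^{-1}\sum_i\psi(m_f(X_i,Y_i))+\lambda J(f)$ over $\mathcal F$. Equivalently, it minimizes
$$P_n(\bar\chi-a_f)+\lambda J(f).\tag{1}$$

### 2.1 Motivation

To show that a poor $f$ is not selected, an upper bound on $P_na_f$ is enough. Two features of the loss make such bounds cheap to describe. At each $x$, at most one label has $a_f(x,y)>0$, so naming that label already bounds $a_f$. Where the leading scores are nearly tied, $a_f$ is small for every label, so no label need be named.

### 2.2 Envelopes

An *envelope system* assigns to each $f\in\mathcal F$ a function $b_f$, taken from a countable family, with $a_f\le b_f\le1$. It may depend on $P$ and is used only in the analysis. Put
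$$L(f)=P(\bar\chi-b_f)+\lambda J(f),\qquad \mathcal B(r)=\{b_f:L(f)\le r\}.$$
The system is *$\epsilon$-admissible* if
$$e(f)+P|b_f-\chi_f|\le4\max\{L(f),\epsilon\}\quad\text{for all }f\in\mathcal F.\tag{2}$$

There is a simple way to check (2). Suppose that $0\le b\le1$, and that $b(x,\cdot)\le\chi_f(x,\cdot)$ for $x$ outside a set $U$. Write $\bar b(x)=E(b\mid X=x)$. Then
$$e(f)+P|b-\chi_f|\le3P(\bar\chi-b)+4\zeta,\qquad \zeta=E\big[(\bar b-P_{(1)}/2)_+I_U\big].\tag{3}$$
To see this, condition on $X=x$. Off $U$, the left side is $P_{(1)}-\bar b\ge0$. On $U$, it is at most $P_{(1)}+\bar b=3(P_{(1)}-\bar b)+4(\bar b-P_{(1)}/2)$.

## 3. STATISTICAL LEARNING THEORY

Shen and Wang (2007) extended the theory of Liu and Shen to other margin losses and observed that the entropy may be localized. In both papers, the integral that certifies a rate $r$ starts at a multiple of $r$. For general minimum contrast estimators, the resulting loss of rate is real (Birgé and Massart 1993). For binary empirical risk minimization over sets it can be avoided (Han 2021; see also Audibert 2004).

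Recent sharp results concern classes of finite combinatorial dimension (Hanneke, Wang, and Xu 2026; Li, Han, Jiang, and Gao 2026). They do not cover the kernel classes treated here.

Mammen and Tsybakov (1999) and Tsybakov (2004) found the minimax rates for smooth boundaries. Slower rates were obtained for Gaussian-kernel support vector machines (Steinwart and Scovel 2007; Hamm and Steinwart 2021) and for hinge-loss networks (Kim, Ohn, and Kim 2021). Hu, Liu, Shang, and Cheng (2022) reached the minimax exponent with networks minimizing the 0–1 loss, under a stronger noise condition. Lai, Li, Huang, and Lin (2024) proved optimality of Sobolev kernel classifiers when the class probabilities themselves are smooth. Wang (2026) gave rates for nonconvex losses with Matérn kernels.

### 3.1 A General Bound

Let $H_B(u,\mathcal G)$ be the logarithm of the least number of brackets of $L_2(P)$-size at most $u$ that cover $\mathcal G$.

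*Assumption A (Approximation).* Some $f_0\in\mathcal F$ satisfies $e_\psi(f_0)+\lambda J(f_0)\le\delta_0$.

*Assumption B (Noise).* For some $0<\alpha\le\infty$ and $c_1\ge1$, $P(\Delta(X)<t)\le(c_1t)^\alpha$ for all $t>0$. For $\alpha=\infty$, this means that $\Delta\ge1/c_1$ almost surely.

Put $\beta=\alpha/(\alpha+1)$ and $\sigma^2(r)=\min\{1,(c_1r)^\beta\}$. Expressions in $\alpha$ are read as limits when $\alpha=\infty$. Let $c_0\le1$ be a sufficiently small absolute constant.

*Assumption C (Envelope entropy).* For some $0<\epsilon\le1$, there is an $\epsilon$-admissible system such that
$$\int_0^{\sigma(r)}\{1+H_B(u,\mathcal B(r))\}^{1/2}\,du\le c_0n^{1/2}r\quad\text{for all }r\ge\epsilon.$$

**Theorem 1.** Under Assumptions A–C, let $\delta=\max(\epsilon,4\delta_0)$. Then
$$P\big(e(\hat f)>4r\big)\le2\exp\{-c\,nr^2/\sigma^2(r)\}\quad\text{for all }r\ge\delta,\tag{4}$$
and $Ee(\hat f)\le C\delta$. The constants $c,C>0$ are absolute. In particular, they do not depend on $k$.

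### 3.2 Set and Function Entropy

The next result is stated in terms of the two original entropies.

**Theorem 2.** Suppose that Assumptions A and B hold. Make one of the following two choices:

(i) $\xi_f=\chi_f$ and $u_*(r)=r^{1/2}/64$;

(ii) $\xi_f=a_f$ and $u_*(r)=\max\{r/\sigma(r),(r/k)^{1/2}\}/64$.

Let $H(u,r)=H_B(u,\{\xi_f:\lambda J(f)\le r\})$ and $0<\epsilon\le1$. If
$$\int_{u_*(r)}^{\sigma(r)}\{1+H(u,r)\}^{1/2}\,du\le\frac{c_0}{80}\,n^{1/2}r\quad\text{for }\epsilon\le r\le4,\tag{5}$$
then the conclusions of Theorem 1 hold. If (5) holds in case (ii) with $u_*(r)=r/64$, they also hold for $e_\psi(\hat f)$.

Up to constants, and with penalty balls normalized as in Shen and Wang (2007), the entropy assumption of Liu and Shen is (5) with a lower limit of order $r$. Theorem 2 therefore contains their Theorems 3 and 4. (They measure a partition bracket by a maximum over classes. Conversion to an $L_2$ bracket calls for the sum, which changes only constants when $k$ is fixed.)

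Unlike their tail bound, (4) does not deteriorate as $\lambda J(f_0)\to0$. Case (i) is a penalized multicategory form of the gain found by Han (2021). Case (ii) obtains such a gain for real-valued losses, even when the partitions have infinite entropy.

### 3.3 Illustrative Examples

*Example 1 (Massive function classes).* In case (ii), suppose that $H(u,r)\lesssim u^{-p}$ with $p>2$, that $c_1$ is fixed, and that $\delta_0=0$. A lower limit of order $r$ gives the rate $n^{-1/p}$. Solving $u_*(r)^{1-p/2}\lesssim n^{1/2}r$ instead gives
$$Ee(\hat f)\lesssim\min\Big\{k^{\frac{p-2}{p+2}}\,n^{-\frac2{p+2}},\ n^{-\frac{2(\alpha+1)}{2p+\alpha(p+2)}}\Big\}.\tag{6}$$
This is smaller by a power of $n$ for every $\alpha>0$, uniformly in $k$. The bound first grows polynomially with the number of classes and then stops growing. Both phases occur.

**Proposition 1.** Let $p>2$, $0<\alpha<\infty$, $k\ge80$, and $n\ge n_0(p,\alpha)$, and let ψ be the ramp. There is a problem with $c_1=2$, $\delta_0=0$, and $H(u,r)\le u^{-p}$ for which $Ee(\hat f)$ is at least a constant times the right side of (6), with $n$ replaced by $n\log\min(k,n)$. The constant depends only on $p$ and $\alpha$.

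*Example 2 (Sobolev kernel classification).* Let $S=[0,1]^d$, and let $s>d/2+2$ be an integer. Take a kernel whose Hilbert space is $H^s(S)$ with an equivalent norm $\|\cdot\|_K$, such as a Matérn kernel. As in Liu and Shen, each $f_j$ is a function $f_j^\circ$ in this space plus a free intercept, $\sum_jf_j=0$, and $J(f)=\frac12\sum_j\|f_j^\circ\|_K^2$. Write $\|f\|=\max_j\|f_j\|_{H^s}$.

*Assumption D (Smooth boundary).* The input $X$ has a density bounded below by $1/c_2$. There is a vector $g$ with $\|g\|\le c_2$ such that $\bar y(x)\in\arg\max_jg_j(x)$ for all $x$, and $P(m_g(X)\le t)\le c_2t$ for all $t>0$.

The class probabilities may be discontinuous, and several classes may meet at a point. The distribution used in both theoretical examples of Liu and Shen satisfies Assumption D with a linear $g$. Put
$$\rho=\frac{d-1}{s-1/2},\qquad
\epsilon_n=\begin{cases}n^{-(\alpha+1)/(\alpha+2+\alpha\rho)},&d\ge2,\\ (n^{-1}\log n)^{(\alpha+1)/(\alpha+2)},&d=1.\end{cases}$$

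**Theorem 3.** Suppose that Assumptions B and D hold, $n\ge2$, and $\lambda=\epsilon_n^{1+2\beta}$. Assume one of the following.

(a) $\alpha=\infty$ and ψ is the ramp.

(b) $\alpha<\infty$, $s>d$, and on $(0,1)$
$$\psi(t)=2(1-t)\min\{1,(\omega/t)^\theta\},\tag{7}$$
where $d/(s-3/4)<\theta<1$ and $\omega^\theta=\epsilon_n^{1-\beta}$.

Then $Ee(\hat f)\le C\epsilon_n$, and the inequality in (4) holds for all $r\ge C\epsilon_n$. Here $C$ depends only on $k,d,s,\alpha,\theta,c_1,c_2$, and the kernel.

**Theorem 4.** Let $d\ge2$ and $c_1\ge2$, and let $c_2$ be large enough in terms of $d$ and $s$. Every classification method has expected regret at least $c\,\epsilon_n$ under some distribution satisfying Assumptions B and D. Here $c>0$ does not depend on $n$.

Thus ψ-learning is minimax optimal in this model. For comparison, take $\alpha=\infty$. An approximation error of order $r$ is achieved by $f_0=g/r$, and the corresponding Sobolev ball has entropy of order $(ru)^{-d/s}$. Theorem 4 of Liu and Shen then gives $n^{-2s/(2s+3d)}$.

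For $d=2$ and $s=4$, that rate is $n^{-4/7}$, whereas Theorems 3 and 4 give the exact order $n^{-7/9}$. For $d=1$ and $s\ge3$, the spline rate $n^{-2s/(2s+3)}$ of Shen and Wang (2007, sec. 5.3) improves to $n^{-1}\log n$.

## 4. DISCUSSION

The regret of ψ-learning is controlled by the cost of describing which label wins and where the scores are nearly tied. This cost can be far below the entropy of the partitions or of the losses.

Several limitations remain. In Example 1 with $p<2$, Theorem 2 gives the same rate as the earlier theory. Theorem 3 treats $k$ as fixed, and its tuning depends on $s$ and $\alpha$. For finite $\alpha$ it uses (7), which belongs to the family of Liu and Shen but varies with $n$; whether the ramp suffices there is not settled here. Nor do we determine the exact rate for the Gaussian kernel. Finally, the proofs apply to any $\hat f$ whose cost (1) is at most that of $f_0$, which a local optimizer need not achieve.

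## APPENDIX: PROOFS

We use three published results.

**(F1)** Let $\mathcal G$ be countable, with $|g|\le1$ and $Pg^2<\sigma^2$ for all $g\in\mathcal G$. Put $Z=\sup_{\mathcal G}|(P_n-P)g|$ and $\mathcal I=\int_0^\sigma\{1+H_B(u,\mathcal G)\}^{1/2}du$. Then
$$EZ\lesssim\frac{\mathcal I}{n^{1/2}}+\frac{\mathcal I^2}{n\sigma^2},\qquad P(Z\ge EZ+t)\le\exp\Big\{-\frac{cnt^2}{\sigma^2+EZ+t}\Big\},$$
with absolute constants (van der Vaart and Wellner 1996, lemma 3.4.2; Bousquet 2002).

**(F2)** Let $s>d/2+2$, let $Q$ be a cube of side $t$, and put $|u|_{s,Q}^2=\int_Q|\nabla^su|^2$. There is a polynomial $p_Q$ of degree less than $s$ such that $u-p_Q$, rescaled to the unit cube, has $H^s$ norm $\lesssim t^{s-d/2}|u|_{s,Q}$. Hence
$$\sup_Q|\nabla^i(u-p_Q)|\lesssim t^{s-i-d/2}|u|_{s,Q},\qquad i=0,1,2.$$
This is the Bramble–Hilbert lemma combined with the embedding of $H^s$ in $C^2$ (Brenner and Scott 2008, chap. 4).

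**(F3)** For $s>d/2$, the ball of radius $A$ in $H^s([0,1]^d)$ has a sup-norm $t$-net of log-cardinality $\lesssim(A/t)^{d/s}$ (Birman and Solomjak 1967).

### Proof of Theorem 1

The argument is the usual peeling, applied to $L$. Assumption B gives
$$P\big(\Delta<r/\sigma^2(r)\big)\le\sigma^2(r).\tag{A.1}$$
Let $W_f=\{x:m_f(x,\bar y(x))\le0\}$. Off $W_f$ we have $\chi_f=\bar\chi$. Since $e(f)\ge E(\Delta I_{W_f})$, (A.1) yields $P(W_f)\le\sigma^2(r)\{1+e(f)/r\}$. Also $\sigma^2(r)\ge\min(r,1)$. So whenever $0\le b\le1$ and $e(f)+P|b-\chi_f|\le4r$,
$$P(W_f)\le5\sigma^2(r),\qquad P(b-\bar\chi)^2\le5\sigma^2(r).\tag{A.2}$$

Fix $r\ge\delta$, and put $r_i=2^ir$ and $z=nr^2/\sigma^2(r)$. Deviations of $P_n-P$ larger than 2 are impossible. Hence only radii $r_i\le8$ matter below, and these satisfy $r_i\le8\sigma^2(r_i)$.

Apply (A.2) to $b=a_{f_0}$. By Bernstein's inequality, the cost (1) of $f_0$ is at most $r/2$, except with probability $e^{-cz}$. When this bound holds, $b_{\hat f}\ge a_{\hat f}$ gives
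$$P_n(\bar\chi-b_{\hat f})+\lambda J(\hat f)\le r/2.$$
If in addition $r_i/2<L(\hat f)\le r_i$ for some $i\ge1$, then
$$Z_i=\sup_{b\in\mathcal B(r_i)}|(P_n-P)(\bar\chi-b)|\ge r_i/4.$$
By (2) and (A.2), (F1) applies with $\sigma=3\sigma(r_i)$ and $\mathcal I\le3c_0n^{1/2}r_i$. For small $c_0$, it gives $EZ_i\le r_i/8$. Since $\sigma^2(2r)\le2\sigma^2(r)$, it also gives $P(Z_i\ge r_i/4)\le\exp(-c2^iz)$. Therefore
$$P(L(\hat f)>r)\le\min\Big\{1,\sum_{i\ge0}e^{-c2^iz}\Big\}\le2e^{-cz},\tag{A.3}$$
and (4) follows from (2).

Assumption C implies $n\epsilon^2\ge\sigma^2(\epsilon)$, so $z\ge r/\delta$. Integrating (4) proves the bound on the mean. ∎

### Proof of Theorem 2

*Construction.* If $\lambda J(f)>2$, set $b_f=1$. Then $L(f)>1$, and (2) holds.

Otherwise, let $r_f\le4$ be the least number $r_i=2^i\epsilon$, $i\ge0$, with $r_i\ge\lambda J(f)$. Put $\sigma=\sigma(r_f)$ and $u_j=2^{j+1}u_*(r_f)$, and note that $u_0\le\sigma$. For each $j\ge0$ with $u_j\le\sigma$, choose a bracket containing $\xi_f$ from a fixed cover attaining $H(u_j,r_f)$. Its ends may be taken in $[0,1]$, and in $\{0,1\}$ in case (i).

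Let $[l,w]$ be the intersection of these brackets, and let $U=\{x:l(x,\cdot)\equiv0\}$. For $x\notin U$, exactly one label has $l(x,y)>0$, and $\chi_f(x,\cdot)$ is its indicator. Define $b_f=w\chi_f$ off $U$ and $b_f=w$ on $U$. Then $b_f$ is determined by the chosen brackets, and $\xi_f\le b_f\le w$.

*Admissibility.* We have $P(w^2I_U)\le u_0^2$. In case (i), this gives $\zeta\le u_0^2$ in (3).

In case (ii), use $(\bar b-P_{(1)}/2)_+\le\bar b^2/(2P_{(1)})$. Since $P_{(1)}\ge1/k$, we get $\zeta\le ku_0^2/2$. Alternatively, use $P_{(1)}\ge\Delta$ where $\Delta\ge r_f/\sigma^2$, and use (A.1) with the Cauchy–Schwarz inequality elsewhere. This gives
$$\zeta\le u_0^2\sigma^2/(2r_f)+u_0\sigma.$$
By the definition of $u_*$, we have $\zeta\le r_f/16$ in every case. Hence
$$0\le e(f)+P|b_f-\chi_f|\le3P(\bar\chi-b_f)+r_f/4.$$
Because $r_f\le\max\{\epsilon,2\lambda J(f)\}$, this proves (2). It also shows that $L(f)\ge r_f/2-r_f/12$ when $r_f>\epsilon$. Thus $L(f)\le r$ and $r\ge\epsilon$ imply $r_f\le4r$.

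*Entropy.* Let $\mathcal B_i=\{b_f:r_f=r_i\}$ and $h_j=1+H(u_j,r_i)$. Then $1+H_B(u,\mathcal B_i)$ is at most $h_j$ for $u\ge u_j$, and at most $\sum_jh_j$ for every $u$. By (5),
$$\int_0^{\sigma(r_i)}\{1+H_B(u,\mathcal B_i)\}^{1/2}du\le2\sum_ju_jh_j^{1/2}\le\frac{c_0}{20}n^{1/2}r_i.$$
For $r_i\le4r$, extending this integral to $\sigma(4r)$ multiplies it by at most $(4r/r_i)^{1/2}$. Moreover, $\mathcal B(r)\subset\{1\}\cup\bigcup_{r_i\le4r}\mathcal B_i$. The integral in Assumption C is therefore at most
$$\sqrt2\,\frac{c_0}{20}\,n^{1/2}\sum_{r_i\le4r}(4rr_i)^{1/2}\le c_0n^{1/2}r.$$

Finally, suppose that $u_*(r)=r/64$ in case (ii). Then $\zeta$ and $P(b_f-a_f)$ are both at most $r_f/32$. Hence $e_\psi(f)\le L(f)+\epsilon$, and (A.3) proves the last assertion. ∎

### Proof of Proposition 1

Put $\tilde n=n\log\min(k,n)$. By giving the surplus classes probability 0, we may assume that $80\le k\le\tilde n^{2/(2p+\alpha(p+2))}$, with $\tilde n$ unchanged. For a small constant $c$, let
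$$m=\lfloor cn(k^p/\tilde n)^{2/(p+2)}\rfloor.$$
Then $1\le m\le nk^{-\alpha}/2$.

Take $m$ atoms of mass $1/n$, on which $P_1=2/(k+1)$ and $P_j=1/(k+1)$ for $j\ge2$. Put the remaining mass on one atom where $Y=1$. Assumption B holds with $c_1=2$.

Let $J=0$. The class $\mathcal F$ contains a Bayes rule with margin 1. It also contains every rule that agrees with this one on the last atom and gives each small atom a label in $\{2,\dots,k\}$ with margin $80/k$. Two brackets of squared size at most $(80/k)^2m/n$ cover the functions $a_f$, and $\log|\mathcal F|\le m\log k$. The choice of $m$ thus gives $H(u,r)\le u^{-p}$.

Let $M\le m$ count the small atoms that carry an observation with $Y\ne1$. Then $EM\ge(1-e^{-1/2})m$, so $P(M>m/10)\ge.32$. By Markov's inequality, with probability at least $3/4$ the small atoms carry at most $8m/k$ observations with $Y=1$.

With probability at least $.07$, both events occur, and then some non-Bayes rule has strictly lower cost than the Bayes rule. Every such rule has regret $m/\{n(k+1)\}$, which is of the stated order. ∎

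### Proof of Theorem 3

We use the sketches of Lemma 1 below. In case (a), put $\omega=1$ and $\theta=1/2$, so that (7) is the ramp. Write $\varphi=\psi/2$, $v=\epsilon_n^\beta$, and $\gamma=1/(s-3/4)$.

*Approximation.* Center $g$ so that its components sum to 0, and let $f_0=g/v$. Then $\lambda J(f_0)\lesssim\epsilon_n$, and
$$e_\psi(f_0)\le E\varphi(m_g(X)/v)\le c_2v\int_0^1\varphi\lesssim v\omega^\theta=\epsilon_n.$$

*Construction.* Given $f$, let $A=\max_j\|f_j^\circ\|_\infty$. Subtract the largest intercept from all the intercepts, and raise any that is below $-2A-1$ to that value. The raised classes trail the leader by at least 1, both before and after the change. So $a_f$ and $\chi_f$ are unchanged, and in constructing $b_f$ we may assume that $\|f\|\lesssim1+J(f)^{1/2}$.

Let $B_f$ be the least power of 2 that is at least $\max(\|f\|,1/v)$. Let $\eta$ range over $1/4,1/8,\dots,\eta_0$, where $\omega/(8k)<\eta_0\le\omega/(4k)$. Let $h_\eta$ be the sketch of $f/\eta$ with radius $B_f/\eta$, and put $U_\eta=\{h_\eta=0\}$.

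By Lemma 1, $m_f\le2\eta$ on $U_\eta$, and $\chi_f=I(y=h_\eta(x))$ off $U_\eta$. The sets $\Omega_B(f)$ of that lemma decrease in $B$ and are unchanged when $f$ is rescaled. Property (ii) there thus gives $U_\eta\subset U_{2\eta}$. Define
$$b_f=\begin{cases}\chi_f&\text{off }U_{1/4},\\ \{1-\varphi(2\eta)\}\chi_f&\text{on }U_\eta\setminus U_{\eta/2},\ \eta>\eta_0,\\ 1/(2k)&\text{on }U_{\eta_0}.\end{cases}$$
Since $1-\varphi(2\eta_0)=2\eta_0\le1/(2k)$, we have $b_f\ge a_f$. Inequality (3) holds with $U=U_{\eta_0}$ and $\zeta=0$. The system is therefore $\epsilon$-admissible for every $\epsilon$.

*Localization.* Suppose that $L(f)\le r=K\epsilon_n$ with $K\ge1$. The function $E(\bar\chi-b_f\mid X)$ is nonnegative. On $U_\eta$, it is at least $\varphi(2\eta)/(2k)\gtrsim(\omega/\eta)^\theta$. Together with (A.2), this gives
$$P(U_\eta)\lesssim Kv\eta^\theta,\qquad P(W_f)\lesssim Kv,\qquad B_f\lesssim K^{1/2}/v.\tag{A.4}$$
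The set $\{h_\eta\ne\bar y\}$ lies in $U_\eta\cup W_f$, so its Lebesgue measure is $\lesssim Kv$.

*Entropy.* Put $D=v^{-\rho}+\log(e/v)$ and $q=(\rho+3\gamma)/2$. Note that $q\le(d+2)/(2s-3/2)<1$. The radius $B_f$ takes $\lesssim1+\log K$ values. By Lemma 1(iii) and a geometric sum, the logarithm of the number of possible sequences $(h_{1/4},\dots,h_\eta)$ is
$$\lesssim K^qD\,\eta^{-\rho-\gamma}.$$
Such a sequence determines $b_f$ off $U_\eta$, and hence gives a bracket of squared size at most $P(U_\eta)$. For $\eta=\eta_0$, it determines $b_f$ everywhere. By (A.4), for $u^2\lesssim Kv$,
$$1+H_B(u,\mathcal B(r))\lesssim K^qD\,(Kv/u^2)^{q'}.$$
In case (b), $q'=(\rho+\gamma)/\theta<1$. In case (a), we may take $q'=0$, because $\eta\ge1/(8k)$.

Since $\sigma^2(r)\lesssim Kv$, the integral in Assumption C is $\lesssim(K^{1+q}Dv)^{1/2}$. The definition of $\epsilon_n$ gives $Dv\lesssim n\epsilon_n^2$, so the integral is $\lesssim K^{(q-1)/2}n^{1/2}r$. Assumption C therefore holds with $\epsilon=K_0\epsilon_n$ for a large constant $K_0$, and Theorem 1 applies. If $K_0\epsilon_n>1$, the claim is trivial. ∎

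### Proof of Theorem 4

We adapt the hypercube construction of Mammen and Tsybakov (1999). Let $\phi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1/2,1/2)^d$, and equal to 1 on $[-1/4,1/4]^d$. Place $N=R^{d-1}$ nonoverlapping cubes of side $1/R$ in $S$, with centers $z_i$ on the plane $x_d=1/2$. For $v=cR^{1/2-s}$ and $\tau\in\{0,1\}^N$, let
$$u_\tau(x)=x_d-\tfrac12-v\sum_i\tau_i\phi(R(x-z_i)).$$
For small $c$, we have $\|u_\tau\|_{H^s}\lesssim1$, $|u_\tau|\le1$, $\partial_du_\tau\ge1/2$, and $v\le1/(4R)$.

Let $X$ be uniform, with $P_1+P_2=1$ and $P_1-P_2=\Delta\,\mathrm{sign}(u_\tau)$. Set $\Delta=\Delta_0=v^{1/\alpha}/2$ on the strip $0\le x_d-1/2\le v$, and $\Delta=1$ elsewhere. Assumption B holds with $c_1=2$. Assumption D holds with $g=(u_\tau,-u_\tau,-2,\dots,-2)$.

Changing $\tau_i$ changes the conditional law only on a subset $V_i$ of the strip, where it reverses the Bayes label. This set has volume $|V_i|\asymp v/N$. The Kullback–Leibler divergence between the two sample laws is at most
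$$3n\Delta_0^2|V_i|\lesssim nv^{1+2/\alpha+\rho}.$$
Choose $R$ so that $v\asymp n^{-1/(1+2/\alpha+\rho)}$ and this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

For any classifier, the regrets incurred on $V_i$ under the two laws sum to at least $\Delta_0|V_i|$. Averaging over $\tau$ shows that the expected regret is at least $\Delta_0\sum_i|V_i|/4\asymp v^{1+1/\alpha}\asymp\epsilon_n$. ∎

### Lemmas for Example 2

Cubes are closed, $aQ$ is the concentric dilate of $Q$ by the factor $a$, and $|\cdot|$ applied to a set is Lebesgue measure. Recall that $\gamma=1/(s-3/4)$. Let $\Gamma=\{x:m_g(x)=0\}\cup\partial S$.

**Lemma 1 (Entropy of sketches).** Suppose that Assumption D holds. Let $B\ge2$, and let $R$ be the least power of 2 with $R^{s-1/2}\ge B$. Let $\Omega_B(f)$ be the union of the dyadic cubes $Q$ of side $1/R$ for which $3Q$ meets $\Gamma\cup W_f$. To each $f$ with $\|f\|\le B$, one can assign a *sketch* $h:S\to\{0,1,\dots,k\}$ with the following properties.

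(i) Off $\Omega_B(f)$, $h=\bar y$.

(ii) For $x\in\Omega_B(f)$, $m_f(x)\le2$ if $h(x)=0$, and $m_f(x,h(x))>1$ otherwise.

(iii) For every $\mu>0$, the logarithm of the number of sketches with $|\{h\ne\bar y\}|\le\mu$ is $\lesssim B^\rho(1+B\mu)^\gamma+\log B$.

*Proof.* We shall encode $\Omega=\Omega_B(f)$ together with a vector $\tilde f$ whose components are within $1/4$ of those of $f$ on $\Omega$. On $\Omega$, set $h=\arg\max_j\tilde f_j$ where $m_{\tilde f}>3/2$, and $h=0$ elsewhere. Off $\Omega$, set $h=\bar y$. Then (i) and (ii) hold. Covering at a fixed fraction of the margin follows Bartlett (1998), and the piecewise polynomial code follows Birman and Solomjak (1967).

*Counting cubes.* Call a dyadic cube $Q$ of any size *near* if $5Q$ meets $\Gamma$, and *remote* otherwise. The parent of a near cube is near. Since $m_g$ is Lipschitz and $|\{m_g\le t\}|\lesssim t$, there are $\lesssim2^{i(d-1)}$ near cubes of side $2^{-i}$.

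Let $Q$ be a remote cube of $\Omega$. Then $3Q$ contains a dyadic cube $Q'$ of the same size that meets $W_f$. The cube $3Q'$ lies in $\Omega$ and avoids $\Gamma$, so $\bar y$ equals some constant $y$ on it. For some $j\ne y$, the function $u=f_y-f_j$ has $\min_{Q'}u\le0$. By (ii), $h\ne\bar y$ on $3Q'\cap\{u\le1\}$.

Suppose that $|\{h\ne\bar y\}|\le\mu$. Applying Lemma 2 to each pair $(y,j)$ bounds the number of remote cubes of $\Omega$ by
$$M\lesssim R^{d-1-\nu}(1+B\mu)^\gamma.$$

*Polynomial parts.* Fix a component $u$ of $f$, and take $p_Q$ from (F2). By the cost of a step we mean the logarithm of the number of its possible outcomes.

For each remote cube of $\Omega$, record its position and record $p_Q$ to within $1/8$. This costs $\lesssim M\log B$. When $d=1$, treat the boundedly many near cubes of side $1/R$ in the same way.

When $d\ge2$, write $R=2^\ell$. For each near cube $Q$ of side $2^{-i}$, $0\le i\le\ell$, consider the difference between $p_Q$ and the polynomial of its parent, which is taken to be 0 when $i=0$. Expand it in monomials scaled to $Q$. By (F2), the squares of all these coefficients at level $i$ sum to
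$$\lesssim B^22^{-i(2s-d)}\le2^{i(d-1)}2^{(\ell-i)(2s-1)}.$$
Round the coefficients to multiples of $c2^{i-\ell}$. For small $c$, this determines the polynomials at level $\ell$ to within $1/8$.

The integer vector recorded at level $i$ has dimension $\lesssim2^{i(d-1)}$ and $\ell_1$ norm $\lesssim2^{i(d-1)}2^{(\ell-i)(s+1/2)}$. At most $\{C(1+A)\}^N$ points of $\mathbb Z^N$ have $\ell_1$ norm at most $NA$. The total cost is therefore
$$\lesssim\sum_{i\le\ell}2^{i(d-1)}(1+\ell-i)\lesssim R^{d-1}.$$
For every $d$, recording which near cubes belong to $\Omega$ also costs $\lesssim R^{d-1}$.

*Remainders.* For each cube of $\Omega$, let $n_Q=1+\lfloor R^{d-2s}|u|_{s,Q}^2\rfloor$. Then $\sum_Qn_Q\lesssim R^{d-1}+M$, so recording these integers costs $\lesssim R^{d-1}+M$. By (F2) and (F3), recording $u-p_Q$ to within $1/8$ then costs $\lesssim n_Q^{d/(2s)}\le n_Q$.

The whole code costs $\lesssim R^{d-1}+(M+1)\log B$. Since $R^{d-1}\asymp B^\rho$ and $R^{-\nu}\log B\lesssim1$, (iii) follows. ∎

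**Lemma 2 (Cubes meeting a thin sublevel set).** Put $\nu=\gamma/(16d)$. Let $R\ge2$ be a power of 2, and let $\|u\|_{H^s(S)}\le2R^{s-1/2}$. Let $\mathcal Q$ be a family of dyadic cubes of side $1/R$, each with $3Q\subset S$ and $\min_Qu\le0$. If $|\{u\le1\}\cap\bigcup_{\mathcal Q}3Q|\le\mu$, then
$$\#\mathcal Q\lesssim R^{d-1-\nu}(1+R^{s-1/2}\mu)^\gamma.$$

*Proof.* We show that a well of small volume has a large Hessian determinant, and that such wells are rare. The first step uses the Alexandrov–Bakelman–Pucci argument (Gilbarg and Trudinger 2001, sec. 9.1). The second follows Yomdin's method of polynomial approximation (Yomdin and Comte 2004), which Bourgain, Korobkov, and Kristensen (2012) applied to Sobolev functions.

We may assume that $0<\mu\le1$. Dilate by $R$, so that the cubes have side 1. Now
$$\int|\nabla^su|^2\lesssim R^{d-1},\qquad|\nabla^2u|\lesssim R^{s-5/2},$$
and the sublevel set in the hypothesis has volume at most $\mu R^d$. Put $\Lambda=\mu^{\gamma-1}\ge1$. For a nonempty set $I$ of coordinates, let
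$$Z_I=\{x:|\nabla_Iu(x)|\le1,\ |\det\nabla_I^2u(x)|>\Lambda\}.$$

*Step 1: Cubes for which $3Q$ meets no $Z_I$.* Take $x_0\in Q$ with $u(x_0)\le0$. For $a\in[0,1]^d$, the cube $x_0-a+[0,1]^d$ contains $x_0$ and lies in $3Q$. Let $j$ be the least dimension of a face $F$ of this cube with $\min_Fu\le1-\dim(F)/d$. The cube itself qualifies, so $j$ exists.

If $j=0$, a vertex lies in $\{u\le1\}$. If $j\ge1$, then $u>1-(j-1)/d$ on the relative boundary of $F$. Let $I$ be the free coordinates of $F$. For $\xi\in[-d^{-2},d^{-2}]^I$, the function $\xi\cdot x_I$ oscillates by at most $1/d$ on $F$. A minimizer of $u-\xi\cdot x_I$ over $F$ therefore has $u\le1-(j-1)/d$. It lies in the relative interior and satisfies $\nabla_Iu=\xi$.

At these minimizers, $|\det\nabla_I^2u|\le\Lambda$. By the area formula, $F\cap\{u\le1\}$ has $j$-dimensional measure $\gtrsim1/\Lambda$. This also holds for $j=0$, with counting measure.

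Sum over the $3^d$ faces and integrate over $a$. Fubini's theorem gives $|3Q\cap\{u\le1\}|\gtrsim1/\Lambda$. The cubes $3Q$ have bounded overlap, so the number of cubes of this kind is $\lesssim\Lambda\mu R^d=\mu^\gamma R^d$.

*Step 2: Covering $Z_I$.* Put $\kappa=R^\nu$. Call a dyadic cube of side $t\ge1$ *rough* if $|u|_{s,Q}^2>\kappa^2t^d$. Summing over maximal rough cubes shows that their union consists of $\lesssim R^{d-1-2\nu}$ unit cubes. Let $Z$ be the part of $Z_I$ outside this union.

Put $\gamma'=\gamma/(1-\gamma)=1/(s-7/4)$ and $\vartheta=(s-2)\gamma'$. Both are less than 1. With $C_0$ from Lemma 3, fix a power of two $T\ge2$ such that $T^{1-\vartheta}\ge C_0$. Take $\tau=\tau(T)$ from that lemma, and then fix a large constant $A$.

Let $\mathrm{sv}_i$ denote the $i$th largest singular value. For $x\in Z$, let $n_i$ be the number of integers $l\ge1$ with
$$A\kappa T^{l(s-2)}\le\mathrm{sv}_i(\nabla_I^2u(x)).$$
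Call the nonincreasing sequence $(n_i)$ the *type* of $x$. For large $A$, the bound on $\nabla^2u$ gives $T^{n_1}\le R$, so there are $\lesssim(\log R)^d$ types. Since $\mathrm{sv}_i<A\kappa T^{(n_i+1)(s-2)}$, every type that occurs satisfies
$$T^{(s-2)\sum_in_i}\gtrsim\Lambda\kappa^{-d}.\tag{A.5}$$

Fix a type and an integer $1\le l\le n_1$, and let $i(l)=\#\{i:n_i\ge l\}$. Let $Q=x_Q+t[0,1]^d$ be a dyadic cube of side $t=T^l$ that contains a point of this type. It is not rough. Consider the polynomial map
$$p(z)=\frac{2\nabla_Ip_Q(x_Q+tz)}{A\kappa t^{s-1}}.$$
By (F2) and Weyl's inequality, at all points of this type in $Q$,
$$|p|\le C/A\le\tau,\qquad\mathrm{sv}_{i(l)}(Dp)\ge2(A-C)/A\ge1,$$
provided that $A$ is large. By Lemma 3, these points meet at most $C_0T^{d-i(l)}\le T^{d-\vartheta i(l)}$ of the subcubes of side $t/T$.

Apply this bound successively for $l=n_1,\dots,1$. Since $\sum_li(l)=\sum_in_i$, (A.5) shows that the number of unit cubes containing a point of the given type is at most
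$$R^dT^{-\vartheta\sum_in_i}\lesssim R^d(\kappa^d/\Lambda)^{\gamma'}\le R^d\kappa^d\mu^\gamma.$$

*Conclusion.* The two steps give
$$\#\mathcal Q\lesssim R^{d-1-2\nu}+R^d\mu^\gamma\kappa^d(\log R)^d.$$
Finally, $R^d\mu^\gamma=R^{d-1-\gamma/4}(R^{s-1/2}\mu)^\gamma$ and $\kappa^d=R^{\gamma/16}$, which proves the lemma. ∎

**Lemma 3 (Polynomial maps).** There is a constant $C_0=C_0(d,s)$ with the following property. For each integer $T\ge1$, there is $\tau>0$ such that, for all $1\le i\le j\le d$ and all polynomial maps $p:\mathbb R^d\to\mathbb R^j$ of degree less than $s$, the set
$$V=\{z\in[0,1]^d:|p(z)|\le\tau,\ \mathrm{sv}_i(Dp(z))\ge1\}$$
meets at most $C_0T^{d-i}$ cubes of the grid of side $1/T$.

*Proof.* The sets $V$ form a semialgebraic family, with $\tau$ and the coefficients of $p$ as parameters. We use the following standard facts (van den Dries 1998, chaps. 3, 6, and 7).

- A projection has a section that is semialgebraic jointly in the parameters.
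- A semialgebraic map is $C^1$ on an open subset of full measure in its domain.
- In a semialgebraic family of sets, the number of connected components is uniformly bounded.
- In a semialgebraic family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.

Let $\pi$ be a projection onto $d-i+1$ coordinates, and let $w:\pi(V)\to V$ be such a section. Since $\pi\circ w$ is the identity, $|Dw\,\xi|\ge|\xi|$ for all $\xi$, almost everywhere. The range of $Dw$ has dimension $d-i+1$. It therefore intersects nontrivially the $i$-dimensional subspace on which $Dp$ does not shorten vectors. Hence $\|D(p\circ w)\|\ge1$ almost everywhere.

Each component of $p\circ w$ is bounded by $\tau$ and has boundedly many monotone pieces on each line parallel to an axis. Fubini's theorem gives
$$|\pi(V)|\le\int_{\pi(V)}\|D(p\circ w)\|\lesssim\tau.$$

Shift the grid uniformly at random. The expected number of $(i-1)$-dimensional grid planes that meet $V$ is $\lesssim\tau T^{d-i+1}$. For small $\tau$, we may thus fix a shift for which none does.

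We finish with Vitushkin's counting argument (see Friedland and Yomdin 2013). In each shifted cube that meets $V$, choose a face of least dimension $q$ that meets $V$. Then $q\ge i$, and $V$ avoids the relative boundary of this face. So the face contains a whole component of the intersection of $V$ with the face's plane.

There are $\lesssim T^{d-q}$ relevant planes of dimension $q$, each with boundedly many components. Each face belongs to at most $2^d$ cubes. Thus $V$ meets $\lesssim T^{d-i}$ shifted cubes, and each of these meets at most $3^d$ cubes of the original grid. ∎
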